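# Worst-Case Multisensory Encoding with Ideal Integrate-and-Fire Neurons: Matching Bounds and a Geometric-Mean Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast $N$ uncoupled ideal integrate-and-fire neurons with linear receptive fields must fire to encode every multisensory stimulus in their operating range. Stimuli are real trigonometric polynomials observed without noise for one period. The operating range consists of the stimuli that keep each current within a fixed fraction $\rho$ of its bias. For any number of modalities and any bandwidths, we find the least resting firing rate up to a factor depending only on $\rho$. The lower bound holds for all receptive fields and comes from static stimuli that lock neurons to a common time grid. It is matched by a circuit with weak cross-modal coupling and a linear decoder. For one fast channel, sufficiently many slow channels and a moderate positive number of spare neurons, the optimal rate has the order of the geometric mean of the necessary and the per-modality sufficient rates of Lazar and Slutskiy. Both bounds also hold for identification with test stimuli fixed in advance.

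## 1 Introduction

The senses divide their degrees of freedom very differently between space and time. A video has thousands of slowly varying spatial components, whereas a sound has one component that varies quickly. A neuron serving the video may therefore have spikes to spare, and it is natural to ask how much of the sound these spikes can carry.

Lazar and Slutskiy [1] introduced a model in which this question is precise, the multisensory Time Encoding Machine (mTEM). Suppose that modality $m$ has $D_m$ coefficients and $P_m$ temporal frequencies, and that each of $N$ neurons fires $\sigma$ spikes. Their necessary condition for recovery, and their sufficient condition, are respectively

$$N(\sigma-1)>\sum_m D_m,\qquad N\ge\sum_m\frac{D_m}{\min(\sigma-1,P_m)}. \tag{1}$$

(We read the second condition one modality at a time, as its proof does.) The first condition pools all spikes. The second charges each modality for its own neurons. When bandwidths differ, the two are far apart.

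Later work supports the pooled count in other settings. Shifted copies of one neuron can share the Nyquist rate of a single signal [3]. For mixtures of signals of equal bandwidth with random coefficients, it essentially suffices to count spikes, with a cap on each neuron's contribution [4, 5, 6]. Unequal bandwidths have been treated for samplers whose times do not depend on the signal [7, 8, 9]. A recent guarantee for multigenerator signals with bounded encoder inputs uses time-varying mixers, and has each neuron fire above the Nyquist rate of its own input [10]. To our knowledge, the rate at which an mTEM can encode *every* admissible stimulus has not been determined.

Here we determine this rate up to a constant factor, for ideal integrate-and-fire (IAF) neurons with a fixed modulation depth. In general, neither condition in (1) has the right order. Consider $S-1$ video channels of Nyquist rate $p$ and one audio channel of Nyquist rate $P$, with $1<P/p\le S$. At least $S$ neurons are needed, so write $N=S+E$. The orders of the rates per neuron are:

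| Spare neurons | Necessary in (1) | Sufficient in (1) | Optimal |
|---|---|---|---|
| $E=0$ | $p$ | $P$ | $P$ |
| $1\le E\le P/p$ | $p$ | $P/E$ | $\sqrt{pP/E}$ |

Thus sharing neurons improves the sufficient rate by the unbounded factor $\sqrt{P/(pE)}$, and by no more in order. A single spare neuron lowers the optimal rate from $P$ to $\sqrt{pP}$.

First we show that a static image can mask a sound in any circuit that fires too slowly. That a regularly firing integrator ignores harmonics of its own rate is classical [11], as is counting unknowns within classes of aliased frequencies [7]. The new step is to force $S$ neurons of an arbitrary circuit onto one time grid without leaving the operating range. It uses a rounding argument in the style of Beck and Fiala [12]. We then construct a circuit that withstands every change of spike times that an admissible stimulus can cause. Its analysis combines Vandermonde ranks with a dimension count of the kind used in phase retrieval [13]. Finally, we transfer both bounds to identification and evaluate them on the audio and video parameters of [1].

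## 2 Modeling Stimuli, Circuits and their Operating Range

### 2.1 Sensory Channels

We measure time in units of the common period and write $e_l(t)=\exp(2\pi jlt)$, where $j$ is the imaginary unit. Let $\mathcal T_L$ be the space of real trigonometric polynomials of degree at most $L$. Expanding a real stimulus of [1] in a real spatial basis turns each modality into finitely many such polynomials, which we call *channels*.

**Definition 1.** A stimulus is a tuple $u=(u_1,\dots,u_S)$ with $u_s=\sum_{|l|\le L_s}u_{s,l}e_l\in\mathcal T_{L_s}$. The Nyquist rate of channel $s$ is $p_s=2L_s+1$. We order the channels so that $p_1\le\dots\le p_S$, and set $p_s=\infty$ for $s>S$. A stimulus is *static* if all its channels are constant.

### 2.2 Neural Circuits

Neuron $i$ has bias $b^i$, capacitance $C^i$ and threshold $\delta^i$. Its *resting rate* is $r^i=b^i/(C^i\delta^i)$. Its dendritic current, divided by $b^i$, is

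$$x^i[u]=\sum_{s=1}^S\sum_{|l|\le L_s}h^i_{s,l}\,u_{s,l}\,e_l,\qquad h^i_{s,-l}=\overline{h^i_{s,l}}. \tag{2}$$

Every bank of real receptive fields in [1] gives such multipliers. Conversely, all such multipliers are realized by kernels that are trigonometric polynomials on their support.

If the initial potential is $\theta^i\delta^i$, with $\theta^i\in[0,1)$, the spike times $t^i_k$, $k\ge1$, solve

$$\theta^i+r^i\int_0^{t^i_k}\big(1+x^i[u](t)\big)\,dt=k. \tag{3}$$

We observe the spikes in $(0,1]$. Consecutive spikes give the t-transform

$$\int_{t^i_k}^{t^i_{k+1}}x^i[u](t)\,dt=\frac1{r^i}-(t^i_{k+1}-t^i_k). \tag{4}$$

These equations form the linear system $\Phi u=q$, which the decoder of [1] solves as $u=\Phi^+q$.

**Definition 2.** Fix a modulation depth $\rho\in(0,1)$ and put $\kappa=\lceil1/\rho\rceil$. The *operating range* of a circuit is

$$\mathcal U_\rho=\{u:\|x^i[u]\|_\infty\le\rho\ \text{ for all } i\}.$$

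The circuit is *faithful* if distinct stimuli in $\mathcal U_\rho$ never produce the same observed spike trains, whatever the initial potentials. We write $\nu^*(N)$ for the least positive integer $\nu$ such that some faithful circuit of $N$ neurons has all resting rates at most $\nu$.

**Remark 1.** Bounding the current by a fraction of the bias is the usual hypothesis in time encoding [2]. It keeps the instantaneous rate of neuron $i$ between $(1-\rho)r^i$ and $(1+\rho)r^i$, so resting rates also measure spike counts.

### 2.3 The Critical Rate

**Definition 3.** For a positive integer $n$, let $\mu_s(n)=\lceil p_s/n\rceil-1$ and

$$F(n)=\#\{s\le S:p_s>n\},\qquad \mu(n)=\sum_{s=1}^S\mu_s(n),\qquad G(n)=\sum_{s=1}^{\mu(n)}\min\Big(\frac{p_s}{n},1\Big).$$

For $N=S+E$ with $E\ge0$, the *critical rate* is

$$n^*(N)=\min\{n\ge1:F(n)\le E\ \text{ and }\ G(n)\le E\}.$$

The minimum exists because $F(p_S)=G(p_S)=0$.

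**Remark 2.** Imagine that a neuron can carry $n$ coefficients. Then $F(n)$ channels do not fit into one neuron, and giving them dedicated neurons would take $\mu(n)$ more. The sum $G(n)$ discounts each of these additional neurons to the fraction of a neuron occupied by one of the slowest channels.

## 3 Multisensory Masking

Throughout this section, $\nu$ is a positive integer, all resting rates are at most $\nu$, and $Q=\kappa\nu$. All neurons start from reset, $\theta^i=0$, and the decoder may know this.

Under a static stimulus $u$, neuron $i$ fires regularly at the rate $r^i(1+x^i[u])$. We call it *locked* if this rate is $Q/k$ for a positive integer $k$. All spikes of a locked neuron lie on the grid $\mathbb Z/Q$.

**Lemma 1. (Locking)** Suppose that no nonzero static stimulus gives zero current in every neuron. Then $N\ge S$, and there is a static stimulus $u^*$ in the interior of $\mathcal U_\rho$ under which at least $S$ neurons are locked and all firing rates are at most $\nu$.

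*Proof:* Let $k_i=\lfloor Q/r^i\rfloor\ge\kappa$, so that $Q/(k_i+1)<r^i\le Q/k_i$. Consider the static stimuli $u\in\mathbb R^S$ satisfying

$$\frac{Q}{k_i+1}\le r^i\big(1+x^i[u]\big)\le\frac{Q}{k_i},\qquad i=1,\dots,N. \tag{5}$$

This polyhedron contains $0$ and is bounded by hypothesis, so it has a vertex $u^*$. At a vertex, $S$ linearly independent constraints are tight. They belong to $S$ distinct neurons, which are locked.

By (5), every rate is at most $Q/\kappa=\nu$. Moreover,

$$\frac{k_i}{k_i+1}\le1+x^i[u^*]<\frac{k_i+1}{k_i},$$

so $|x^i[u^*]|<1/k_i\le\rho$. ∎

Locking folds the spectrum modulo $Q$. For a set $A$ of residues modulo $Q$, let

$$c_s(A)=\#\{l:|l|\le L_s,\ l\bmod Q\in A\}.$$

**Theorem 1. (Lower Bound for Every Circuit)** Suppose that $N$ ideal IAF neurons with resting rates at most $\nu$, started from reset, map distinct stimuli in $\mathcal U_\rho$ to distinct spike trains on $(0,1]$. Then $E=N-S\ge0$, and for every set $A=-A$ of residues modulo $Q$,

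$$E\nu\ \ge\ \sum_{s=1}^S\big(c_s(A)-|A|\big). \tag{6}$$

Furthermore,

$$E\ge F(2Q)\qquad\text{and}\qquad E\ge\kappa\,G(2Q). \tag{7}$$

*Proof:* A nonzero static stimulus with zero currents would be confused with $0$. Hence Lemma 1 applies. Fix $u^*$ and $S$ locked neurons, and call the other $E$ neurons free.

Suppose that a stimulus $w$ satisfies

$$\int_0^{t^i_k}x^i[w](t)\,dt=0\quad\text{at every spike } t^i_k\in(0,1] \text{ produced by } u^*. \tag{8}$$

For small $\eta$, the stimulus $u^*+\eta w$ lies in $\mathcal U_\rho$. The left side of (3) remains strictly increasing in time and reaches the same integers at the same times. It reaches no further integer in $(0,1]$, since its value at $t=1$ changes by $O(\eta)$. The spike trains are unchanged, so (8) must force $w=0$.

To prove (6), let $w$ range over the stimuli whose frequencies lie in $A$ modulo $Q$. Since $A=-A$, this space has real dimension $\sum_sc_s(A)$. A free neuron fires at most $\nu$ times, so it contributes at most $\nu$ linear conditions to (8). For a locked neuron it suffices that

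$$y_k=\int_{k/Q}^{(k+1)/Q}x^i[w](t)\,dt=0,\qquad k=0,\dots,Q-1.$$

The integral of $e_l$ over this interval is $e_l(k/Q)$ times a factor independent of $k$, and $e_l(k/Q)$ depends on $l$ only modulo $Q$. Thus $(y_k)$ is a real vector in a fixed complex space of dimension $|A|$. Its vanishing amounts to at most $|A|$ real linear conditions. Therefore $\sum_sc_s(A)\le S|A|+E\nu$, which is (6).

Next let $w$ range over the stimuli with frequencies $\pm Q$ only. This space has real dimension $2F(2Q)$. Locked neurons satisfy (8) automatically, and the current of each free neuron vanishes under two real conditions. Hence $F(2Q)\le E$.

Finally, write $\mu_s=\mu_s(2Q)$ and $\mu=\mu(2Q)$. We may assume $\mu\ge1$. Put $\lambda=\min(p_\mu,Q)$. If $\lambda=Q$, let $A$ contain all residues. Otherwise $\lambda$ is odd, and we take the residues of the integers $a$ with $|a|\le(\lambda-1)/2$. In both cases $|A|=\lambda$ and $c_s(A)\ge\min(p_s,\lambda)$.

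If $\mu_s\ge1$, then $p_s>2Q\mu_s$, so $c_s(A)\ge2\mu_s\lambda\ge(\mu_s+1)\lambda$. For every $s$ we therefore have

$$c_s(A)-\lambda\ge\mu_s\lambda-(\lambda-p_s)^+.$$

The last term vanishes for $s>\mu$, because $\lambda\le p_\mu$. Substituting in (6),

$$E\nu\ge\lambda\mu-\sum_{s=1}^{\mu}(\lambda-p_s)^+=\sum_{s=1}^{\mu}\min(p_s,\lambda)=\sum_{s=1}^{\mu}\min(p_s,Q)\ge Q\,G(2Q).$$

Dividing by $\nu$ completes the proof. ∎

## 4 Multisensory Decoding

We now construct a circuit matching Theorem 1. Fix $n$ with $F(n)\le E$ and $G(n)\le E$, and write $\mu=\mu(n)$. Give all neurons the same resting rate $r$, where

$$r\ \text{is irrational},\qquad r>\max\Big\{4n+2,\ \frac{2n}{1-\rho}\Big\}. \tag{9}$$

Let $W$ be the space of stimuli having only frequencies $|l|\ge n$, and let $u^{\rm hi}$ be the component of $u$ in $W$. For $w\in W$ and $l\ge n$, let $w_l\in\mathbb C^{d_l}$ collect the $l$th coefficients of the $d_l$ channels with $L_s\ge l$. Note that $d_l\le F(n)\le E$. Given weights $g^i_l\in\mathbb C^{d_l}$, define a filtered signal and its primitive by

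$$g^i*w=2\,\mathrm{Re}\sum_{l\ge n}(g^i_l\cdot w_l)\,e_l,\qquad Y^i[w]=2\,\mathrm{Re}\sum_{l\ge n}\frac{g^i_l\cdot w_l}{2\pi jl}\,e_l,$$

where the dot product is bilinear.

Neuron $i\le S$ is assigned to channel $i$. The neurons in $I=\{i\le\mu:p_i\le n\}$ are called *hosts*, and the $E$ neurons $i>S$ are called *spares*. For a small $\varepsilon>0$, the currents are

$$x^i[u]=\begin{cases}u_i+\varepsilon\,g^i*u^{\rm hi},& i\in I,\\ u_i,& i\le S,\ i\notin I,\\ \varepsilon\,g^i*u^{\rm hi},& i>S.\end{cases} \tag{10}$$

By Definition 3,

$$nG(n)=n(\mu-|I|)+\sum_{i\in I}p_i. \tag{11}$$

**Remark 3.** Intuitively, the slow channel of a host can move its spikes and cancel part of its current, but it has only $O(p_i)$ parameters with which to do so. This is too few to hide a spectrum that is dense in some block of frequencies. Spectra that are sparse in every block are left to the spares, whose spike times barely move.

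The next lemma treats the limit $\varepsilon\to0$.

**Lemma 2. (Generic Weights)** For Lebesgue almost every $g=(g^i_l)$, no nonzero $w\in W$ has both of the following properties.

(a) For each host $i$, there are $f,\tilde f\in\mathcal T_{L_i}$ with $\|f\|_\infty\le\rho$, and $\theta,c\in\mathbb R$, such that

$$Y^i[w](t_k)=c+\int_0^{t_k}\tilde f,\qquad k=1,\dots,2n,$$

where $t_k$ solves $\theta+r\int_0^{t_k}(1+f)=k$.

(b) For each spare $i$, there is $\theta\in\mathbb R$ such that $Y^i[w]\big((k-\theta)/r\big)$ has the same value for $k=1,\dots,4n+2$.

*Proof:* There are finitely many possible supports $\Lambda=\{l\ge n:w_l\ne0\}$, so we fix a nonempty one. Put $a^i_l=g^i_l\cdot w_l$ and $a^i_{-l}=\overline{a^i_l}$. For fixed $w$, the vector $(a^i_l)_{l\in\Lambda}$ ranges over all of $\mathbb C^\Lambda$ as $g^i$ varies.

*Rank of a spare.* Taking successive differences in (b) gives

$$\sum_{l\in\pm\Lambda}a^i_l\,\frac{(z_l-1)\,e_l(-\theta/r)}{2\pi jl}\,z_l^k=0,\qquad k=1,\dots,4n+1, \tag{12}$$

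where $z_l=e_l(1/r)$. Since $r$ is irrational, the $z_l$ are distinct and differ from $1$. The complexification of this real-linear system is a Vandermonde system with nonzero column factors. Its real rank is therefore $\min(2|\Lambda|,4n+1)$, for every $\theta$.

If $|\Lambda|\le2n$, then (12) forces $g^i_l\cdot w_l=0$ for all spares $i$ and all $l\in\Lambda$. For almost every $g$, the $E\ge d_l$ vectors $g^i_l$ of the spares span $\mathbb C^{d_l}$. This gives $w_l=0$, a contradiction. From now on $|\Lambda|>2n$, so (12) has rank $4n+1$.

*Dimension of the stimuli.* Partition the integers $l\ge n$ into the blocks $[(2\beta-1)n,(2\beta+1)n)$, $\beta\ge1$. Let $B$ be a block containing the most elements of $\Lambda$, and put $\lambda=|\Lambda\cap B|\le2n$.

Let $J_s$ be the number of blocks meeting $[n,L_s]$. If $J_s\ge1$, then $p_s>(4J_s-2)n$. In all cases $\mu_s(n)\ge2J_s$, and so

$$2\sum_{l\in\Lambda}d_l\le2\lambda\sum_sJ_s\le\lambda\mu.$$

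Both properties are invariant under real scaling of $w$. We may thus restrict $w$ to the unit vectors with support $\Lambda$. They form a manifold of dimension at most $\lambda\mu-1$.

*Rank of a host.* Choose $\rho'\in(\rho,1)$ with $r(1-\rho')>2n$, and allow $f$ to range over the open set $\|f\|_\infty<\rho'$. The times $t_k$ depend smoothly on $(f,\theta)$ and satisfy $t_1<\dots<t_{2n}<t_1+1$. The $2n\times2n$ matrix $[e_l(t_k)]$, $l\in B$, is therefore an invertible Vandermonde matrix up to nonzero row factors.

Its columns indexed by $\Lambda\cap B$ span a complex space $V$ of dimension $\lambda$. Since $V\subseteq\mathrm{Re}\,V+j\,\mathrm{Re}\,V$, the real space $\mathrm{Re}\,V$ has dimension at least $\lambda$. Hence the map $g^i\mapsto(Y^i[w](t_k))_k$ has real rank at least $\lambda$, for every $f$ and $\theta$.

*The count.* Let $y$ collect $w$, the parameters $(f,\tilde f,\theta,c)$ of each host, and the phase of each spare. It ranges over a manifold of dimension at most

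$$d=\lambda\mu-1+\sum_{i\in I}(2p_i+2)+E.$$

Properties (a) and (b) form a real linear system $M(y)g=m(y)$ whose coefficients are smooth in $y$. Different neurons involve disjoint coordinates of $g$. Thus $M(y)$ has rank at least $R=\lambda|I|+(4n+1)E$ for every $y$. Using $\lambda\le2n$, $2p_i+2\le4p_i$ and (11),

$$R-d=1+4nE-\lambda(\mu-|I|)-\sum_{i\in I}(2p_i+2)\ \ge\ 1+4n\big(E-G(n)\big)\ \ge\ 1.$$

Cover the manifold by countably many open sets, on each of which a fixed $R\times R$ minor of $M$ is nonzero. On such a set, $R$ coordinates of any solution $g$ are smooth functions of $y$ and the other coordinates. The exceptional $g$ thus lie in countably many smooth images of manifolds of dimension at most $d+\dim g-R<\dim g$. These images have measure zero. ∎

**Theorem 2. (A Matching Circuit)** Let $F(n)\le E$ and $G(n)\le E$, and let $r$ satisfy (9). For almost every $g$ and all sufficiently small $\varepsilon>0$, depending on $g$, the circuit (10) of ideal IAF neurons is faithful. The matrix $\Phi$ has full column rank for every $u\in\mathcal U_\rho$ and all initial potentials, so $u=\Phi^+q$. Moreover, $\mathcal U_\rho$ contains every stimulus with $\max_s\|u_s\|_\infty\le\rho/2$.

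*Proof:* Fix $g$ as in Lemma 2. The last assertion is immediate from (10) for small $\varepsilon$.

A channel with $L_s\ge n$ is not assigned to a host, so it satisfies $\|u_s\|_\infty\le\rho$ on $\mathcal U_\rho$. Thus $u^{\rm hi}$ is bounded independently of $\varepsilon$, and the coupling terms in (10) are uniformly $O(\varepsilon)$.

Call the first $2n$ spikes of each neuron $i\le S$, and the first $4n+2$ spikes of each spare, the *early* spikes. By (9), for small $\varepsilon$ they all occur before a fixed time smaller than $1$. It suffices to prove the following for all small $\varepsilon$.

(∗) For every $u\in\mathcal U_\rho$ and $\theta\in[0,1]^N$, the only stimulus $w$ whose currents integrate to zero between consecutive early spikes of every neuron is $w=0$.

Indeed, (∗) gives full column rank. By (4), it also shows that two stimuli with the same spikes have difference zero.

We use the fact that a nonzero element of $\mathcal T_{n-1}$ has at most $2n-2$ zeros per period. It therefore cannot integrate to zero over $2n-1$ disjoint open intervals within one period. In particular, a nonzero $w$ violating (∗) has $w^{\rm hi}\ne0$. Otherwise $x^s[w]=w_s\in\mathcal T_{n-1}$ would vanish for every $s\le S$.

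Suppose now that (∗) fails along a sequence $\varepsilon\to0$, with witnesses $u,\theta,w$. Normalize $\|w^{\rm hi}\|=1$. After passing to a subsequence:

- $w^{\rm hi}$ converges to a unit vector $\bar w\in W$, and $\theta$ converges;
- the current $x^i[u]$ of each host converges uniformly to some $f_i\in\mathcal T_{L_i}$ with $\|f_i\|_\infty\le\rho$;
- the current $x^i[u]$ of each spare converges uniformly to $0$.

The left side of (3) has slope at least $r(1-\rho)$, so the early spike times of hosts and spares converge as well.

For a spare, $Y^i[w^{\rm hi}]$ takes one value at all early spikes. In the limit, $\bar w$ satisfies (b).

For a host, dividing the zero-integral conditions by $\varepsilon$ gives

$$Y^i[w^{\rm hi}](t^i_k)=c+\int_0^{t^i_k}\tilde f,\qquad k=1,\dots,2n,$$

with $\tilde f=-w_i/\varepsilon\in\mathcal T_{L_i}$ and some constant $c$. The left side is bounded. At the limiting spike times, the linear map from $(c,\tilde f)$ to the right side is injective by the zero count above, since $L_i<n$. It is therefore uniformly bounded below at nearby times. Hence $(c,\tilde f)$ is bounded and converges along a further subsequence. In the limit, $\bar w$ satisfies (a), contradicting Lemma 2. ∎

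**Remark 4.** The zero multipliers in (10) are inessential. The map from stimuli to currents is injective, so nearby circuits have uniformly bounded operating ranges. If (∗) failed for a sequence of circuits converging to (10), a limit of the witnesses with $\|w\|=1$ would violate (∗) for (10). All nearby circuits are therefore faithful. They include circuits with full spectral support and distinct neuron parameters, as assumed in [1].

**Theorem 3. (Optimal Firing Rate)** For all bandwidths, all $\rho\in(0,1)$ and all $N\ge S$,

$$\frac{n^*(N)}{2\lceil1/\rho\rceil}\ \le\ \nu^*(N)\ \le\ \max\Big\{4n^*(N)+2,\ \frac{2n^*(N)}{1-\rho}\Big\}+1.$$

In particular, $n^*/4\le\nu^*\le4n^*+3$ when $\rho=1/2$. No circuit with $N<S$ is faithful.

*Proof:* For a faithful circuit with resting rates at most $\nu$, Theorem 1 gives $N\ge S$ and $n^*\le2\kappa\nu$. For the upper bound, apply Theorem 2 with $n=n^*$. Choose $r$ between the bound in (9) and the next larger integer. ∎

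**Corollary 1. (Geometric-Mean Law)** Let $S\ge2$ and $p_1=\dots=p_{S-1}=p<P=p_S$. If $E=0$, then $n^*=P$. If $1\le E\le P/p$, then

$$\frac X2\le n^*\le3X,\qquad X=\max\Big\{\sqrt{\frac{pP}{E}},\ \frac PN\Big\}.$$

In particular, for $1\le E\le P/p\le S$, the optimal rate $\nu^*$ has order $\sqrt{pP/E}$, with constants depending only on $\rho$.

*Proof:* If $E=0$, the condition $F(n)=0$ means $n\ge P$, and then $G(n)=0$. Now let $1\le E\le P/p$, so that $p\le X\le P$.

For $n=\lceil2X\rceil\le3X$ we have $F(n)\le1$ and $\mu(n)<P/n\le N/2$. Since $S\ge2$,

$$G(n)\le\frac{\mu(n)\,p}{n}+\big(\mu(n)-S+1\big)^+\le\frac E4+\frac E2\le E.$$

Conversely, let $G(n)\le E$. If $n\ge P/2$, then $n\ge X/2$. Otherwise $\mu(n)\ge P/(2n)$, and $G(n)\ge\mu(n)-S$ gives $n\ge P/(2N)$. Also $G(n)\ge\mu(n)\min(p/n,1)$, so either $n^2\ge pP/(2E)$ or $n\ge P/(2E)$. Since $P/E\ge p$, both imply $n\ge\frac12\sqrt{pP/E}$.

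Finally, $P/p\le S$ implies $P/N\le p$, so $X=\sqrt{pP/E}$ and Theorem 3 applies. ∎

## 5 Multisensory Identification

We now consider one ideal IAF neuron with known resting rate $r$ and unknown receptive fields. A *protocol* consists of $N$ test stimuli fixed in advance, each presented for one period. We call it *complete* if its spike trains distinguish all kernel projections that keep the current within a fraction $\rho$ of the bias on every trial, whatever the initial potentials. The duality of [1] carries our bounds over to this problem.

**Theorem 4. (Number of Trials)** If $r\le\nu$ for an integer $\nu$, every complete protocol has

$$N\ge S+\max\{F(2\kappa\nu),\ \kappa G(2\kappa\nu)\}.$$

If $r$ and $n$ satisfy (9), there is a complete protocol with $N=S+\max\{F(n),\lceil G(n)\rceil\}$.

*Proof:* The normalized current on trial $i$ is $\sum_{s,l}u^i_{s,l}h_{s,l}e_l$. This is (2), with the kernel projection as the stimulus and the test stimuli as the receptive fields. Complete protocols are thus exactly the faithful circuits whose resting rates all equal $r$. Theorem 1 applies to every such circuit, and the circuit of Theorem 2 is one of them. ∎

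## 6 Examples

**Equal bandwidths.** If every $p_s$ equals $P$, Definition 3 gives $n^*=\big\lceil P/\lfloor N/S\rfloor\big\rceil$. This has the order of $\lceil SP/N\rceil$, so counting coefficients gives the right answer up to a constant. The gap in Corollary 1 requires modalities with different dynamics.

**Audio and video.** The decoding experiment of [1, Fig. 4] uses video orders $(30,36,4)$, audio order $4000$ and a temporal period of one second. There are $61\cdot73=4453$ video channels with $p=9$ and one audio channel with $P=8001$. Thus $S=4454$, and there are $48{,}078$ coefficients. We take $\rho=1/2$, so that $Q=2\nu$.

With $N=4454$ or $N=4455$, the necessary condition in (1) asks for $12$ spikes per neuron. For $N=4454$, Theorem 1 requires $F(4\nu)=0$, so $\nu^*\ge2001$. In any circuit whose resting rates are all at most $2000$, two admissible stimuli produce identical spikes.

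For $N=4455$, the sufficient condition in (1) asks for $4002$ spikes per neuron. Taking $n=267$ gives $F(n)=1$, $\mu(n)=29$ and $G(n)=261/267$. By Theorem 2, a circuit with $29$ hosts and one spare is faithful at a resting rate below $1071$.

In the other direction, take $\nu=181$ and $A=\{-4,\dots,4\}$ modulo $Q=362$. Each video channel has $c_s(A)=9$, and the audio channel has $c_s(A)=23\cdot9$. Inequality (6) would read $181\ge198$. Hence

$$182\le\nu^*(4455)\le1071.$$

**Stereo audio.** Add a second audio channel and keep one spare neuron. The condition $F(4\nu)\le1$ again forces $\nu^*\ge2001$. To go below this rate, the circuit needs one spare for each audio channel.

## 7 Conclusion

We determined, up to a factor depending only on the modulation depth, the firing rate at which an mTEM of ideal IAF neurons can encode its whole operating range. The limit comes from the dependence of spike times on the stimulus. A static input can lock $S$ neurons to a common grid, and the spare neurons must then resolve the excess unknowns that aliasing creates. Weak cross-modal coupling attains this limit with the original linear decoder.

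The lower bound concerns worst-case stimuli and does not rule out lower rates for typical ones. The construction guarantees exact recovery, but gives no explicit value of $\varepsilon$ and no explicit bound on noise amplification. The optimal dependence on $\rho$, and the trade-off at a prescribed condition number, remain open.
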